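\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf A Short Proof of the Inapproximability of\\ Sensor Selection for Kalman Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of choosing sensors for a linear system, within a budget, so that the steady state mean square error of the Kalman filter is as small as possible. Ye, Roy and Sundaram proved that, unless $P=NP$, no polynomial-time algorithm approximates this problem within a constant factor, even for stable systems with scalar sensors of equal cost. We give a short proof of their theorem that makes no use of the Riccati equation. The system in our reduction forgets its state after two steps. An exact cover then yields a good predictor, while an uncovered element yields a large noise term that no selected sensor sees. The same proof handles nonsingular sensor noise and exponential approximation factors.
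\end{abstract}

\section{Introduction}

A designer who can afford only some of the available sensors must decide which ones to install. For a linear system driven by Gaussian noise, a natural criterion is the trace of the steady state error covariance of the Kalman filter. Minimizing this trace under a budget is known as the {\it Kalman filtering sensor selection (KFSS)} problem. This paper concerns the reason why KFSS is hard to approximate. We begin with the closest earlier work.

In \cite{zhang}, the authors proved that KFSS is NP-hard, using either unstable dynamics or unequal sensor costs. In \cite{ye}, Ye, Roy and Sundaram removed both features and ruled out every constant approximation factor. They reduce from exact cover by 3-sets ($X3C$), hiding a slowly decaying state behind noise that only an exact cover can cancel. Because the filter can average this noise over time, their lower bound takes several steps. They change coordinates according to the selected sensors, decouple the Riccati equation, solve a scalar Riccati equation, prove that its solution is monotone in the noise level, and tune a pole against a gain. The journal version \cite{yejournal} adds the {\it a posteriori} error and again relies on the scalar Riccati solution. The recent survey \cite{survey} describes the reduction of \cite{ye}, and we know of no simpler proof in the literature.

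The papers \cite{natarajan} and \cite{das} concern the static problem of approximating a target by a few vectors or random variables. The encoding of $X3C$ that both we and \cite{ye} use, in which incidence vectors must sum to the all-ones vector, comes from \cite{natarajan}. In \cite{jadbabaie}, the authors embedded this static problem in a system with $A^2=\mathbf{0}$ to show that minimal reachability is hard to approximate. Our dynamics matrix is of the same type, although our problem and analysis are different. Creating a gap by scaling the residual of an exact cover problem appears in \cite{ye}, and also in \cite{bansal} for experimental design.

Our contribution is a proof of the main theorem of \cite{ye} that needs none of the steps listed above. We let the state of interest be a large multiple of a sum of {\it fresh} noise terms. There is then nothing to average over time, and each side of the gap is a one-line variance computation. As a supplement, we give a short analysis of the diagonal systems used in \cite{ye}, so that hardness for that subclass is recovered as well.

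Section~\ref{sec:formulation} states the problem. Section~\ref{sec:main} contains the entire proof of the theorem, and Section~\ref{sec:diagonal} contains the supplement. Section~\ref{sec:conclusions} closes the paper.

\subsection{Notation and terminology}
We write $I$ and $\mathbf{0}$ for identity and zero matrices, $x_j$ for an entry of a vector, and $P_{ij}$ for an entry of a matrix. The relation $P\succeq Q$ means that $P-Q$ is positive semi-definite. A square matrix is {\it stable} if its eigenvalues lie in the open unit disk. Algorithms receive rational data in binary.

\section{Problem Formulation}\label{sec:formulation}

The system and its $q$ candidate sensors are described by
\begin{align*}
x[k+1]&=Ax[k]+w[k],\\
y_i[k]&=C_ix[k]+v_i[k],\qquad i=1,\dots,q,
\end{align*}
with $x[k]\in\mathbb{R}^n$. The process noise $w$ and the stacked sensor noise $v$ are zero-mean, white and Gaussian, with covariances $W$ and $V$. The initial state is Gaussian, and $x[0]$, $w$ and $v$ are independent. Sensor $i$ costs $b_i\ge0$, and is called {\it scalar} if $C_i$ has one row.

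A selection is a vector $\mu\in\{0,1\}^q$, where $\mu_i=1$ means that sensor $i$ is installed. The Kalman filter predicts $x[k+1]$ by its conditional mean given the installed sensors' outputs up to time $k$. Thus no other predictor based on these outputs has a smaller mean square error. Let $\Sigma_{k+1|k}(\mu)$ be the covariance of the prediction error, and set
\[
\Sigma(\mu)=\lim_{k\to\infty}\Sigma_{k+1|k}(\mu).
\]
All our instances have $A$ stable and $W=I$, so this limit is finite for every selection \cite{anderson}. (In general, selections that leave the system undetectable are assigned the value $+\infty$.)

\begin{problem}
(KFSS) Given $A$, $C_1,\dots,C_q$, $W$, $V$, the costs $b$ and a budget $B$, minimize $\trace(\Sigma(\mu))$ over all $\mu\in\{0,1\}^q$ with $b^T\mu\le B$.
\end{problem}

A {\it $K$-approximation algorithm} returns, on every instance, a selection within the budget whose value is at most $K$ times the minimum.

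\section{Complexity Analysis}

Our starting point is the following classical problem.

\begin{definition}
($X3C$) Given $3$-element subsets $c_1,\dots,c_\tau$ of $D=\{1,\dots,3m\}$, decide whether some of them partition $D$. Such a family is called an {\it exact cover}.
\end{definition}

\begin{lemma}[\cite{garey}]\label{lem:x3c}
$X3C$ is NP-complete.
\end{lemma}

By counting elements, an exact cover has $m$ members, and any family of at most $m$ of the sets that covers $D$ is an exact cover.

\subsection{Inapproximability for Stable Systems}\label{sec:main}

The next result contains Theorem~2 of \cite{ye}.

\begin{theorem}\label{thm:main}
Unless $P=NP$, KFSS has no polynomial-time $K$-approximation algorithm for any constant $K\ge1$. This remains true when $A$ is stable, all sensors are scalar and cost $1$, $W=I$, and $V$ is fixed to be either $\mathbf{0}$ or $I$.
\end{theorem}

\begin{proof}
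Suppose that such an algorithm exists, and round $K$ up to an integer. Given an instance of $X3C$, let $n=3m+1$ and $h=2Kn$. Construct, in polynomial time, the system
\begin{align}
x_j[k+1]&=w_j[k],\qquad j\in D,\label{eq:elements}\\
x_n[k+1]&=h\sum_{j\in D}x_j[k]+w_n[k],\label{eq:target}\\
y_i[k]&=h\sum_{j\in c_i}x_j[k]+v_i[k],\quad 1\le i\le\tau,\label{eq:sensors}
\end{align}
with $W$, $V$ and the costs as in the statement, and with budget $B=m$. Since $A^2=\mathbf{0}$, the system is stable. Fix any $k\ge1$.

{\it If the selected sets form an exact cover, then $\trace(\Sigma(\mu))\le2n$.} Predict $x_j[k+1]$ by $0$ for each $j\in D$, with error variance $1$. Predict $x_n[k+1]$ by $\sum_i\mu_iy_i[k]$. Since the sets partition $D$, the error is $w_n[k]-\sum_i\mu_iv_i[k]$, whose variance is at most $1+m$. The Kalman filter does at least as well, so $\trace(\Sigma_{k+1|k}(\mu))\le n+m\le2n$. Now let $k\to\infty$.

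{\it If the selected sets miss an element $j\in D$, then $\trace(\Sigma(\mu))\ge h^2$.} No selected sensor reads $x_j$ or $x_n$. Hence the selected outputs at all times, as well as the terms of \eqref{eq:target} other than $hx_j[k]$, are functions of $x[0]$, $v$ and the processes $w_l$ with $l\ne j$. The error in predicting $x_n[k+1]$ is therefore $hx_j[k]=hw_j[k-1]$ plus a variable independent of it, and so has variance at least $h^2$. Again let $k\to\infty$.

Run the algorithm on this instance. If an exact cover exists, the algorithm returns at most $m$ sensors with value at most $2Kn<h^2$. Their sets miss no element, and thus form an exact cover. We can therefore decide $X3C$ by checking whether the returned sets partition $D$, and Lemma~\ref{lem:x3c} gives $P=NP$.
\end{proof}

\begin{remark}
The case $K=1$ gives the NP-hardness result of \cite[Theorem~1]{ye}. In the other direction, the reduction only needs $h$ to have polynomially many bits. It therefore also excludes $K=2^{n^c}$ for every fixed positive integer $c$.
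\end{remark}

\begin{remark}
Both bounds remain valid if the estimate of $x[k+1]$ may also use the outputs at time $k+1$. The same proof thus covers the {\it a posteriori} problem \cite[Corollary~1]{yejournal}.
\end{remark}

\subsection{Inapproximability for Diagonal Systems}\label{sec:diagonal}

Theorem~\ref{thm:main} is now proved. Its matrix $A$ has spectral radius zero but large norm, whereas the instances built in \cite{ye} have a diagonal $A$ of norm less than one. We show here that those instances, up to scaling and the choice of constants, can also be handled without changing coordinates or solving a Riccati equation.

Let $C(\mu)$ and $V(\mu)$ be the measurement matrix and noise covariance of the selected sensors, and write $\Sigma=\Sigma(\mu)$. We use the steady state filter equations in their standard form \cite{anderson}:
\begin{align}
\Sigma&=A\Sigma^*A^T+W,\label{eq:time}\\
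\Sigma^*&=(I-LC(\mu))\Sigma(I-LC(\mu))^T+LV(\mu)L^T.\label{eq:meas}
\end{align}
Here $L$ is the Kalman gain, whose value we will not need.

\begin{proposition}
Theorem~\ref{thm:main} continues to hold under the further restriction $A=\diag(0,\dots,0,\lambda)$ with $0<\lambda<1$.
\end{proposition}

\begin{proof}
Take $h=6Kn$ and $\lambda=1-1/h$. Keep \eqref{eq:elements} and \eqref{eq:sensors}, and raise the budget to $m+1$. Replace \eqref{eq:target}, and add a sensor $0$, as follows:
\begin{align*}
x_n[k+1]&=\lambda x_n[k]+w_n[k],\\
y_0[k]&=x_n[k]+h\sum_{j\in D}x_j[k]+v_0[k].
\end{align*}
If $\mu$ consists of sensor $0$ and an exact cover, then $\lambda(y_0[k]-\sum_{i\ge1}\mu_iy_i[k])$ predicts $x_n[k+1]$ with error variance at most $m+2$. Hence $\trace(\Sigma)\le4m+2\le2n$.

Suppose instead that $\mu$ omits sensor $0$, or that its sets miss some $j\in D$. By \eqref{eq:time}, $\Sigma=\diag(1,\dots,1,\sigma)$ with $\sigma=1+\lambda^2\Sigma^*_{nn}$. Let $a$ be the weight of sensor $0$ in row $n$ of $L$, with $a=0$ if that sensor is omitted. Row $n$ of $I-LC(\mu)$ has the entry $1-a$ in position $n$ and, if sensor $0$ is selected, the entry $-ah$ in position $j$. In either case \eqref{eq:meas} gives
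\[
\Sigma^*_{nn}\ge(1-a)^2\sigma+a^2h^2\ge\sigma-2a\sigma+a^2h^2\ge\sigma-\frac{\sigma^2}{h^2},
\]
where the last step is $(ah-\sigma/h)^2\ge0$. Consequently,
\[
1=\sigma-\lambda^2\Sigma^*_{nn}\le(1-\lambda^2)\sigma+\frac{\sigma^2}{h^2}\le\frac{2\sigma}{h}+\frac{\sigma^2}{h^2},
\]
which forces $\sigma>h/3=2Kn$.

Thus, whenever an exact cover exists, a $K$-approximation algorithm returns sensor $0$ together with at most $m$ sets that cover $D$. This decides $X3C$ as before.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We reproved the inapproximability theorem of Ye, Roy and Sundaram from the NP-completeness of $X3C$, the optimality of the conditional mean, and the additivity of variance for independent variables. The proof shows that the hardness of KFSS requires neither slow modes nor noiseless sensors. It is already present in one-step prediction for a system whose eigenvalues are all zero. In particular, a bound on the spectral radius alone cannot lead to a constant-factor guarantee unless $P=NP$.

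\begin{thebibliography}{10}

\bibitem{zhang}
H.~Zhang, R.~Ayoub, and S.~Sundaram, ``Sensor selection for Kalman filtering of linear dynamical systems: Complexity, limitations and greedy algorithms,'' \emph{Automatica}, vol.~78, pp.~202--210, 2017.

\bibitem{ye}
L.~Ye, S.~Roy, and S.~Sundaram, ``On the complexity and approximability of optimal sensor selection for Kalman filtering,'' in \emph{Proc. American Control Conference}, 2018. arXiv:1711.01920.

\bibitem{yejournal}
L.~Ye, N.~Woodford, S.~Roy, and S.~Sundaram, ``On the complexity and approximability of optimal sensor selection and attack for Kalman filtering,'' \emph{IEEE Transactions on Automatic Control}, vol.~66, no.~5, 2021. arXiv:2003.11951.

\bibitem{survey}
L.~Ballotta, G.~Joseph, W.~Abbas, S.~M. Fosson, C.~R. Murthy, M.~Nagahara, A.~Olshevsky, K.~Poe, and R.~Vidal, ``Sparsity in control problems: Recent trends and open challenges,'' arXiv:2610.09787, 2026, Section~9.3.

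\bibitem{natarajan}
B.~K. Natarajan, ``Sparse approximate solutions to linear systems,'' \emph{SIAM Journal on Computing}, vol.~24, no.~2, pp.~227--234, 1995.

\bibitem{das}
A.~Das and D.~Kempe, ``Algorithms for subset selection in linear regression,'' in \emph{Proc. ACM Symposium on Theory of Computing}, 2008.

\bibitem{jadbabaie}
A.~Jadbabaie, A.~Olshevsky, G.~J. Pappas, and V.~Tzoumas, ``Minimal reachability is hard to approximate,'' \emph{IEEE Transactions on Automatic Control}, vol.~64, no.~2, 2019. arXiv:1710.10244.

\bibitem{bansal}
N.~Bansal and Y.~Xu, ``Hardness of A/E-design under partition constraints,'' arXiv:2608.05468, 2026.

\bibitem{anderson}
B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Filtering}. Prentice-Hall, 1979.

\bibitem{garey}
M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}. W.~H. Freeman, 1979.

\end{thebibliography}

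\end{document}
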